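# Geometric Support Regularization for Online RL: A Sharp Sample-Complexity Threshold for Smooth Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric support regularization lets an online reinforcement learning (RL) agent select among the modes of a base policy and move beyond its support. In its basic form, it charges $\alpha$ times the squared distance to the nearest of $N$ base-policy samples. We determine exactly how small $\alpha$ can be. Our setting is an episodic MDP with horizon $H$, actions in $\mathbb R^d$, bounded state coverability, and a finite Bellman-complete class of critics that are $L$-smooth in the action. Polynomially many episodes suffice to optimize the regularized return when $\alpha\ge 3L/2$, and to match the regularized optimum in true return when $\alpha\ge L$. Below either threshold, the corresponding task can require a number of episodes exponential in $\min\{d,H\}$, even with constant coverability. We also show that the shape of the penalty is essentially forced. Suppose a learner with $T$ interactions competes with some regularizer on every smooth one-step problem. Up to a factor of four and an error $\varepsilon$, that regularizer is at least as restrictive as squared distance to $O(T\log(1/\varepsilon))$ samples from a proposal distribution derived from the learner. All results concern sample complexity rather than computation.

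## 1 Introduction

A pretrained policy makes online RL practical by proposing plausible actions, and a behavior regularizer keeps the learner near those proposals. Xu et al. (2026) identify two things that the regularizer must permit. *Mode selection* concentrates on the best behaviors of the base policy, and *local refinement* moves to better actions just outside its support. Their method, GSBR, penalizes squared distance to balls around sampled reference actions. They prove that this penalty approaches the squared distance to the support as the number of references grows. That leaves the learning question open: *how much freedom can a behavior regularizer give the actor before online RL stops being sample-efficient?*

Without regularization, a smooth reward can hide its maximum in one of exponentially many directions. Bounding the density ratio to the base policy avoids this, but excludes refinement beyond the support. For a squared-distance penalty and $L$-smooth critics, a natural guess is that the weight $L/2$ suffices, since the actor's problem is then concave around each reference. Over long horizons this guess is wrong.

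The key observation is that a Bellman backup can amplify a value difference that is too small to detect. The difference tilts the critic in an unknown direction, and the tilt moves the optimal action onto a reward that exploration has missed. The threshold is the weight at which this amplification stops.

Our results hold under the smoothness, completeness and coverability assumptions of Section 3, with support radius zero. The learner is charged weight $\kappa\le\alpha$ and competes with the optimum at weight $\alpha$. Our contributions are:

1. An algorithm with polynomial sample complexity whenever
$$\alpha\ \ge\ L+\min\{\kappa,\,L/2\}. \tag{1}$$
It needs only samples from the base policy (Theorem 4.2).
2. An exponential lower bound whenever (1) fails (Theorem 5.1).
3. A comparison with arbitrary regularizers. Every regularizer attainable on all smooth one-step problems is dominated, within a factor of four, by a geometric support penalty for a suitable proposal distribution (Theorem 5.2).

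## 2 Related Work

**Exploration with continuous actions.** Xie et al. (2023) show that Bellman completeness and *state-action* coverability suffice for online RL. We assume coverability of states only. Bennett et al. (2024) compete with the global optimum in smooth low-rank MDPs, at a cost exponential in $d$ for a fixed order of smoothness. Agarwal and Zhang (2022) require Bellman errors to be linear in an action embedding of small effective dimension. Dong et al. (2021) compete with local maxima. In contrast, our bound is polynomial in $d$ for smooth nonlinear critics, and its benchmark is the global regularized optimum.

**Learning with a base policy.** Guarantees for smoothed policies (Zhu and Mineiro, 2022), best-of-$N$ selection (Huang et al., 2025) and KL-regularized RL (Foster et al., 2025; Zhao et al., 2025) concern comparators that have a density with respect to a base distribution. Our comparators may be singular with respect to the base policy.

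**Techniques.**

*Upper bound.* Optimistic weights and decoupling come from Zhang (2022) and Agarwal and Zhang (2022). The case $\alpha\ge L+\kappa$ can be viewed as an approximate form of their linear embedding. The critic test follows Jin et al. (2021), and gradient estimation by random perturbation follows Flaxman et al. (2005). The new step is an ensemble inequality that reaches $3L/2$.

*Lower bounds.* Signals that decay geometrically with depth appear in the lower bounds for linear $Q^\star$ of Weisz et al. (2021) and Wang et al. (2021). Our construction must also preserve completeness and constant coverability, and it can lose nothing in the constants. Theorem 5.2 combines the classical device of giving a learner uninformative feedback (Nemirovski and Yudin, 1983) with the double envelope of Lasry and Lions (1986).

## 3 Preliminaries

**Reinforcement learning.** We consider an episodic MDP with horizon $H$, a general state space, and actions in $\mathbb R^d$. Rewards are nonnegative and sum to at most one along any trajectory, from any starting state and step. The learner runs episodes from the initial distribution. All functions and kernels are assumed measurable.

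**The geometric support objective.** At step $h$, the agent draws references $\mathcal B_h=\{b_1,\dots,b_N\}$ independently from the base policy $\pi_\beta(\cdot\mid s_h)$, which may depend on $h$. It then acts on $x_h=(s_h,\mathcal B_h)$. Define
$$J_\alpha(\pi)=\mathbb E^\pi\sum_{h=1}^H\big[r_h-\alpha\operatorname{dist}(a_h,\mathcal B_h)^2\big],\qquad J^\star_\alpha=\sup_\pi J_\alpha(\pi).$$
This is the GSBR penalty with radius zero, charged at every step. Section 5 discusses positive radii.

**Critics.** Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ be a known finite class of $[0,1]$-valued critics, with $f_{H+1}=0$. Put
$$V_h^f(x)=\sup_a\{f_h(s,a)-\alpha\operatorname{dist}(a,\mathcal B)^2\},\qquad \mathcal T_hf(s,a)=\mathbb E[r_h+V^f_{h+1}(x_{h+1})\mid s,a],$$
and $v(f)=\mathbb E V_1^f(x_1)$. The optimal critic satisfies $Q_h^\star=\mathcal T_hQ^\star$ and $v(Q^\star)=J_\alpha^\star$. We write $V^\star$ for $V^{Q^\star}$.

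**Assumptions.** A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

- **(A1) Smoothness.** Every $f_h(s,\cdot)$ is $L$-smooth.
- **(A2) Completeness.** $\mathcal T_hf\in\mathcal F_h$ for all $f\in\mathcal F$. In particular, $Q^\star\in\mathcal F$.
- **(A3) State coverability.** There are unknown distributions $\mu_h$ such that, under every policy, the law of $s_h$ is at most $C\mu_h$.

For example, suppose the MDP lies in a known finite family $\mathcal M$ with rewards in $[0,1/H]$, and that each member maps $[0,1]$-valued continuation values to $L$-smooth backups. Closing under backups gives (A1) and (A2) with $\log|\mathcal F|\le H^2\log|\mathcal M|$. In a block MDP, (A3) holds with $C$ equal to the number of latent states.

**Goal.** For $0\le\kappa\le\alpha$, we seek $\hat\pi$ with
$$J_\kappa(\hat\pi)\ge J_\alpha^\star-\varepsilon. \tag{2}$$
With $\kappa=\alpha$, this is optimization of the regularized objective. With $\kappa=0$, the learner's true return must match that of every policy, less that policy's penalty. The thresholds (1) for these two tasks are $3L/2$ and $L$.

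## 4 Learning with a Geometric Support Penalty

### 4.1 What the benchmark permits

The benchmark $J^\star_\alpha$ includes both mode selection and local refinement at finite $N$, with no dependence on dimension.

**Proposition 4.1.** *Let $\pi$ be a Markov policy on states, let $M\ge1$, and let $\nu_h(\cdot\mid s)\le M\pi_\beta(\cdot\mid s)$ be probability kernels. Then*
$$J^\star_\alpha\ge J_0(\pi)-\alpha\sum_h\mathbb E^\pi W_2^2\big(\pi_h(\cdot\mid s_h),\nu_h(\cdot\mid s_h)\big)-He^{-N/M}.$$

The proof is in Appendix A.1. Reweighting the base policy by a factor of at most $M$ is nearly free once $N\ge M\log(H/\varepsilon)$. Any further movement costs squared Wasserstein distance.

### 4.2 Exploring around an ensemble actor

Rescale actions so that $L=1$. Then (1) gives $\alpha\ge1$, so $f_h(s,a)-\alpha\|a-b_i\|^2$ is strongly concave in $a$. Let $a^f_{h,i}(x)$ be its maximizer. The greedy policy $\pi_f$ selects the index $i_h$ with the largest maximum and plays $a^f_{h,i_h}(x_h)$.

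Set
$$\sigma=\begin{cases}\varepsilon/(40H),&\alpha\ge1+\kappa,\\ \varepsilon^2/(320\,CNH^2),&\text{otherwise,}\end{cases}\qquad \Delta=\frac{\sigma^4}{CNd},\qquad\lambda=\frac{6\log|\mathcal F|}{\varepsilon}.$$

**Algorithm 1.**

1. Use initial states to estimate every $v(f)$ by $\hat v(f)\in[0,1]$, to accuracy $\varepsilon/6$. Set $\mathcal V=\mathcal F$.
2. Let $\rho(f)\propto e^{\lambda\hat v(f)}$ on $\mathcal V$, and let $\bar f=\mathbb E_\rho f$.
3. If $\alpha\ge1+\kappa$, use the centers $c_{h,i}(x)=b_i$. Otherwise use $c_{h,i}(x)=a^{\bar f}_{h,i}(x)$.
4. For each $h$, collect $n$ independent transitions. For each one, draw $f\sim\rho$ and follow $\pi_f$ to step $h$. Then play $c_{h,i}(x_h)+G$, with $i$ uniform and $G\sim\mathcal N(0,\sigma^2I/d)$.
5. With $Y^f=r_h+V^f_{h+1}(x_{h+1})$, compute the empirical excess loss
$$\hat D_h(f)=\hat{\mathbb E}(f_h-Y^f)^2-\min_{g\in\mathcal F_h}\hat{\mathbb E}(g-Y^f)^2.$$
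Call $f$ *rejected* if $\hat D_h(f)>\Delta$ for some $h$.
6. If the rejected critics have $\rho$-mass at most $\sigma$, return the mixture $\hat\pi$ of the policies $\pi_f$ with $f\sim\rho$. Otherwise delete them from $\mathcal V$ and return to step 2.

### 4.3 Sample complexity guarantee

**Theorem 4.2 (Polynomial learning).** *Assume (A1)–(A3) with $C$ known and $|\mathcal F|\ge2$. Let $0\le\kappa\le\alpha$ satisfy (1), and let $\varepsilon,\delta\in(0,1)$. For a suitable $n$, Algorithm 1 achieves (2) with probability at least $1-\delta$, using*
$$\tilde O\!\left(\frac{CNdH^6\log^2|\mathcal F|}{\varepsilon^6}\right)\ \text{episodes if }\alpha\ge L+\kappa,\qquad \tilde O\!\left(\frac{(CN)^6dH^{11}\log^2|\mathcal F|}{\varepsilon^{11}}\right)\ \text{otherwise}.$$
*Here $\tilde O$ hides logarithmic factors, including $\log(1/\delta)$.*

The proof is in Appendix A.2. A Bellman error is a difference of two $L$-smooth functions, so it exceeds its tangent plane at $b$ by at most $L\|a-b\|^2$. When $\alpha-\kappa\ge L$, the difference between the two penalties pays for this remainder. Otherwise we compare each critic with the ensemble mean. That comparison involves three $L$-smooth functions, which gives the constant $3L/2$.

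## 5 Limits of Behavior Regularization

We now ask whether a smaller weight, a different regularizer, or a positive radius can give the actor more freedom.

**Can the weight be smaller?** The condition in Theorem 4.2 is exact.

**Theorem 5.1 (Exponential hardness).** *Let $0\le\kappa\le\alpha<L+\min\{\kappa,L/2\}$. There are constants $c,C>0$, depending only on $\alpha/L$ and $\kappa/L$, such that the following holds for all $d$, $H$ and $N$. There exist a class $\mathcal F$ with $\log|\mathcal F|\le dH^2$ and a family of MDPs whose base policy always plays $0$. Each member satisfies (A1)–(A3) and has $J^\star_\alpha\ge c$. For every learner that uses $T$ episodes, some member has*
$$\mathbb E\max\{J_\kappa(\hat\pi),0\}\le C(T+1)e^{-c\min\{d,H\}}.$$

The proof is in Appendix A.3. For $\alpha>L/2$, every regularized critic in this family is strongly concave in the action. The references coincide, so GSBR's adaptive radius is zero and the bound applies to its original loss.

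**Can a different regularizer do better?** Consider a one-step problem in which action $a$ yields a Bernoulli reward with mean $f(a)$. The function $f:\mathbb R^d\to[0,1]$ is $L$-smooth and otherwise unknown. A learner may use the base policy in any way, plays $T$ actions, and outputs $\hat a$.

A regularizer is any functional $\mathcal R$ on action distributions, and it may depend on the base policy. Call it *$T$-attainable* if some learner guarantees
$$\mathbb Ef(\hat a)\ge\mathbb E_\nu f-\mathcal R(\nu)\qquad\text{for all such }f\text{ and all }\nu.$$
Additive errors can be included in $\mathcal R$. To define the learner's *proposal* $\tilde\pi$, give it only zero rewards and choose uniformly among its $T$ actions and its output. Sampling from $\tilde\pi$ requires no environment interaction.

**Theorem 5.2 (Domination by a geometric penalty).**

*(a) Let $\mathcal R$ be $T$-attainable with proposal $\tilde\pi$. For every $N$ and every $q:\mathbb R^d\to[0,1]$,*
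$$\sup_\nu\{\mathbb E_\nu q-\mathcal R(\nu)\}\le\mathbb E_{\mathcal B\sim\tilde\pi^N}\sup_a\Big\{q(a)-\frac L4\operatorname{dist}(a,\mathcal B)^2\Big\}+e^{-N/(T+1)}.$$

*(b) Conversely, given samples from any $\tilde\pi$, a learner with $\operatorname{poly}(N,d,1/\varepsilon)$ interactions achieves, for every such $f$,*
$$\mathbb Ef(\hat a)\ge\mathbb E_{\mathcal B\sim\tilde\pi^N}\sup_a\{f(a)-L\operatorname{dist}(a,\mathcal B)^2\}-\varepsilon.$$

*(c) In any MDP, assign a $T$-attainable regularizer $\mathcal R_{h,s}$ to each step and state, and draw references from the corresponding proposals. Then every Markov policy on states satisfies*
$$J_0(\pi)-4\sum_h\mathbb E^\pi\mathcal R_{h,s_h}(\pi_h(\cdot\mid s_h))\le J_L^\star+4He^{-N/(T+1)}.$$

The proof is in Appendix A.4. Parts (a) and (b) characterize the attainable regularizers, up to a factor of four in the weight and polynomial factors in the sample size. By (c), Algorithm 1 competes with any such regularizer, multiplied by four, whenever (A1)–(A3) hold for its proposals.

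The proposal can differ from the base policy. For example, a learner that regresses toward the mean action will propose averages of samples.

**What does a positive radius cost?** GSBR uses the loss $\ell=[\operatorname{dist}(a,\mathcal B)-r_{\mathcal B}]_+^2$. Since $\operatorname{dist}^2\le2\ell+2r_{\mathcal B}^2$, Theorem 4.2 with $\alpha=L$ and $\kappa=0$ competes with the penalty $2L\ell$, up to an additive $2Lr_{\mathcal B}^2$ per step. In high dimension, no ball of radius $r$ can be made free of a charge of this order.

**Corollary 5.3.** *If $\mathcal R$ is $T$-attainable, then for every $N$, every ball of radius $r$ contains an action $a$ with*
$$\mathcal R(\delta_a)\ge\min\{1,Lr^2/8\}\,(1-Ne^{-d/4})-e^{-N/(T+1)}.$$

## 6 Conclusions

Under smoothness, completeness and state coverability, the squared-distance penalty gives polynomial sample complexity exactly when $\alpha\ge L+\min\{\kappa,L/2\}$. Concavity of the actor's objective is not enough. Among regularizers attainable on all smooth one-step problems, a geometric penalty is the least restrictive up to a factor of four and the choice of proposal.

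Algorithm 1 enumerates the critic class and differs from the actor–critic method of Xu et al. Its polynomial exponents are not optimized, and we treat unconstrained actions only. The factor of four remains open. Theorem 5.2 also concerns learners that handle all smooth rewards, so it does not exclude gains from a more restrictive reward model.

## A Appendix

### A.1 Proof of Proposition 4.1

We use a standard best-of-$N$ comparison.

**Lemma A.1.** *Let $w$ take values in $[0,1]$, let $M\ge1$, and let $b,b_1,\dots,b_N$ be i.i.d. There is $t\in[0,1]$ with*
$$t+M\,\mathbb E[w(b)-t]_+\le\mathbb E\max_iw(b_i)+e^{-N/M}.$$

*Proof.* Put $p(y)=\Pr(w(b)>y)$ and $t=\inf\{y\ge0:p(y)\le1/M\}$. The left side equals $\int_0^1\min\{1,Mp(y)\}\,dy$, and the expected maximum equals $\int_0^1[1-(1-p(y))^N]\,dy$. As a function of $p$, the difference of the integrands vanishes at $0$, is convex on $[0,1/M]$, and decreases afterwards. It is therefore at most $(1-1/M)^N\le e^{-N/M}$. ∎

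Fix $h$ and $s$. Let $q=Q_h^\star(s,\cdot)$ and $w(b)=\sup_a\{q(a)-\alpha\|a-b\|^2\}\in[0,1]$. Coupling $\pi_h$ with $\nu_h$ and applying the lemma gives
$$\mathbb E_{\pi_h}q-\alpha W_2^2(\pi_h,\nu_h)\le\mathbb E_{\nu_h}w\le t+M\mathbb E_{\pi_\beta}[w-t]_+\le\mathbb E_{\mathcal B}V_h^\star(s,\mathcal B)+e^{-N/M}.$$
Take expectations along $\pi$ and sum over $h$. The sum telescopes because
$$\mathbb E^\pi Q^\star_h(s_h,a_h)=\mathbb E^\pi[r_h+V^\star_{h+1}(x_{h+1})].\tag{3}$$
This proves the proposition. ∎

### A.2 Proof of Theorem 4.2

Take $L=1$. A $1$-smooth function $f:\mathbb R^d\to[0,1]$ has $\|\nabla f\|\le1$, because $f(a+\nabla f(a))-f(a-\nabla f(a))\ge\|\nabla f(a)\|^2$. The first-order condition then places every $a^f_{h,i}$ and every $c_{h,i}$ within $1/(2\alpha)\le1/2$ of $b_i$. Hence
$$\|a^f_{h,i}-c_{h,i}\|\le1.\tag{4}$$
Under $\pi_f$ we also have $\operatorname{dist}(a_h,\mathcal B_h)=\|a_h-b_{i_h}\|$, since a nearer reference would give a larger objective.

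Let $e_h^f=f_h-\mathcal T_hf$. By (A1) and (A2), it is $2$-smooth in the action. Telescoping gives
$$J_\alpha(\pi_f)=v(f)-\sum_h\mathbb E^{\pi_f}e_h^f(s_h,a_h).\tag{5}$$

**Step 1: Estimation and termination.** Step 1 of the algorithm succeeds with probability at least $1-\delta/2$ using $O(\varepsilon^{-2}\log(|\mathcal F|/\delta))$ initial states.

In a given round, let $D_h(f)=\mathbb E(e_h^f)^2$ under the sampling law of step 4. For $g\in\mathcal F_h$, define
$$Z=(g-Y^f)^2-(\mathcal T_hf-Y^f)^2.$$
Then $\mathbb EZ=\mathbb E(g-\mathcal T_hf)^2$, $|Z|\le4$ and $\mathbb EZ^2\le16\,\mathbb EZ$. Bernstein's inequality gives
$$|\hat{\mathbb E}Z-\mathbb EZ|\le\tfrac12\mathbb EZ+\Delta$$
except with probability $2e^{-n\Delta/70}$.

Let $K=1+\lceil(\lambda+\log|\mathcal F|)/\sigma\rceil$ and $n=O(\Delta^{-1}\log(KH|\mathcal F|/\delta))$. With probability at least $1-\delta/2$, the inequality holds for all $f$, $g$ and $h$ in the first $K$ rounds. Work on both success events. Then $Q^\star$ is never rejected, because $Q_h^\star=\mathcal T_hQ^\star$. Every unrejected $f$ has $D_h(f)\le4\Delta$, because $\mathcal T_hf\in\mathcal F_h$.

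The sum $\sum_{f\in\mathcal V}e^{\lambda\hat v(f)}$ stays in $[1,|\mathcal F|e^\lambda]$. Each nonfinal round multiplies it by at most $1-\sigma$, so the algorithm stops within $K$ rounds. The total $KHn=\tilde O(CNdH\log^2|\mathcal F|/(\varepsilon\sigma^5))$ gives both stated bounds.

From now on, $\rho$ denotes the final weights. The logarithm of the same sum equals $\lambda\mathbb E_\rho\hat v$ plus the entropy of $\rho$, and it is at least $\lambda\hat v(Q^\star)$. Thus
$$\mathbb E_\rho v(f)\ge J^\star_\alpha-\varepsilon/2.\tag{6}$$

**Step 2: Decoupling.** Suppose probability measures $P_f$ satisfy $P_f\le m$ for a finite measure $m$ of total mass $|m|$. Put $\bar P=\mathbb E_\rho P_f$. For nonnegative functions $w_f$,
$$\mathbb E_\rho\int w_f\,dP_f\le\Big(|m|\;\mathbb E_\rho\int w_f^2\,d\bar P\Big)^{1/2}.\tag{7}$$
Indeed, the densities $p_f=dP_f/dm\le1$ satisfy $\mathbb E_\rho p_f^2\le\bar p$, where $\bar p=\mathbb E_\rho p_f$. Cauchy–Schwarz with weight $\bar p$ gives (7).

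By (A3), this applies to the laws of $x_h$ under the policies $\pi_f$ with $|m|=C$. It applies to the laws of $(x_h,i_h)$ with $|m|=CN$.

**Step 3: Errors at the centers.** Define
$$\xi_h^f(x)=\max_i\big(|e_h^f(s,c_{h,i})|+\|\nabla_ae_h^f(s,c_{h,i})\|\big)\le3,\qquad\bar\xi_h=\mathbb E_\rho\xi_h^f.$$
For a bounded $2$-smooth function $e$, we have
$$|\mathbb Ee(c+G)-e(c)|\le\sigma^2,\qquad\|\mathbb E\nabla e(c+G)-\nabla e(c)\|\le2\sigma.$$
Gaussian integration by parts gives $\mathbb E\nabla e(c+G)=(d/\sigma^2)\mathbb E[e(c+G)G]$. By Cauchy–Schwarz in each direction, its norm is at most $(\sqrt d/\sigma)(\mathbb Ee(c+G)^2)^{1/2}$. Therefore
$$\xi_h^f(x)\le3\sigma+\frac{2\sqrt{Nd}}{\sigma}\Big(\frac1N\sum_i\mathbb E_G\,e_h^f(s,c_{h,i}+G)^2\Big)^{1/2}.$$
The quantity in the last parentheses integrates to $D_h(f)$ under the mixture law of $x_h$.

In $\mathbb E_\rho\mathbb E^{\pi_f}\xi_h^f$, rejected critics contribute at most $3\sigma$. By (7), the others contribute at most
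$$3\sigma+2\sqrt{Nd}\sqrt{4C\Delta}/\sigma=7\sigma.$$
The same bounds hold for $\mathbb E_\rho\mathbb E^{\pi_f}\bar\xi_h$, using Jensen's inequality in place of (7). Hence
$$\Xi:=\sum_h\mathbb E_\rho\mathbb E^{\pi_f}[\xi_h^f+\bar\xi_h]\le20H\sigma.\tag{8}$$
Smoothness and (4) also give, under $\pi_f$,
$$e_h^f(s_h,a_h)\le\xi^f_h(x_h)+\|a_h-c_{h,i_h}\|^2.\tag{9}$$

**Step 4: The case $\alpha\ge1+\kappa$.** The last term of (9) equals $\operatorname{dist}(a_h,\mathcal B_h)^2$. Passing from $J_\alpha$ to $J_\kappa$ adds $\alpha-\kappa\ge1$ times this quantity. Equations (5), (6) and (8) give
$$J_\kappa(\hat\pi)\ge J^\star_\alpha-\varepsilon/2-\Xi\ge J_\alpha^\star-\varepsilon.$$

**Step 5: The remaining case.** Now (1) forces $\alpha\ge3/2$. Put
$$\bar V_h=\mathbb E_\rho V_h^f,\qquad\bar e_h=\mathbb E_\rho e_h^f,\qquad S_h(x,i)=\mathbb E_\rho\|a^f_{h,i}-c_{h,i}\|^2.$$
Each function $f_h(s,\cdot)-\alpha\|\cdot-b_i\|^2$ is $2$-strongly concave, and its maximum is at most $V_h^f(x)$. Evaluating at $c_{h,i}$ and averaging over $f$ gives
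$$\bar f_h(s,c_{h,i})-\alpha\|c_{h,i}-b_i\|^2\le\bar V_h(x)-S_h(x,i).\tag{10}$$

Fix $f$ and consider
$$\Phi=f_h-\mathcal T_hf+\mathbb E_{f'\sim\rho}\mathcal T_hf'=\bar f_h+e_h^f-\bar e_h.$$
The first expression shows that $\Phi$ is $3$-smooth. Thus $\Phi(s,\cdot)-\alpha\|\cdot-b_i\|^2$ is concave. The second shows that the gradient of this concave function at $c_{h,i}$ is $\nabla(e_h^f-\bar e_h)$, by the definition of the center.

Bound the function by its tangent plane at $c_{h,i_h}$ and evaluate at the action of $\pi_f$. Using (4) and (10),
$$V_h^f(x_h)-\mathbb E\big[(V^f_{h+1}-\bar V_{h+1})(x_{h+1})\mid s_h,a_h\big]\le\bar V_h(x_h)-S_h(x_h,i_h)+\xi_h^f(x_h)+\bar\xi_h(x_h).$$
Sum along $\pi_f$ and average over $f\sim\rho$. The value differences telescope, and $\mathbb E_\rho V_1^f=\bar V_1$. We obtain
$$\sum_h\mathbb E_\rho\mathbb E^{\pi_f}S_h(x_h,i_h)\le\Xi.$$

Apply (7) to $w_f(x,i)=\|a_{h,i}^f-c_{h,i}\|^2\le1$, noting that $\mathbb E_\rho w_f^2\le S_h$. Cauchy–Schwarz over $h$ yields
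$$\sum_h\mathbb E_\rho\mathbb E^{\pi_f}\|a_h-c_{h,i_h}\|^2\le\sqrt{CNH\,\Xi}.$$
Together with (5), (6), (8) and (9), this gives
$$J_\kappa(\hat\pi)\ge J_\alpha(\hat\pi)\ge J_\alpha^\star-\varepsilon/2-\Xi-\sqrt{CNH\,\Xi}\ge J_\alpha^\star-\varepsilon.\qquad∎$$

### A.3 Proof of Theorem 5.1

Take $L=1$. We may assume $H\le d$, since additional steps can be spent in an absorbing state with zero reward. The penalty is $\alpha\|a\|^2$. Choose $\omega\in[0,1/2)$ with
$$\omega\le\kappa\le\alpha<1+\omega.$$
All parameters chosen below depend only on $\alpha$ and $\kappa$.

**Step 1: Two scalar profiles.** Put $\theta=\sqrt{1-4\omega^2}$ and $t_1=\theta/(1+2\omega)\le1$. Let $\tau$ have the triangular density with peak $\theta$ at zero, slope $1-2\omega$ on the left, and slope $-1-2\omega$ on the right. This density has mass one, and its support ends at $t_1$.

Let $\psi_0$ be the distribution function of $\tau$. For $\eta\in(0,t_1)$, let $\psi$ be its convolution with $\mathcal N(0,\eta^2)$. Define a $C^1$ function $\varphi$ as follows:

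- $\varphi=\psi$ on $(-\infty,\eta]$.
- $\varphi''=1-2\omega$ on $(\eta,t_1)$.
- After $t_1$, $\varphi''=-1-2\omega$ until $\varphi'$ vanishes, and then $\varphi$ is constant.

Almost everywhere,
$$\psi'',\varphi''\in[-1-2\omega,\ 1-2\omega].\tag{11}$$
As $\eta\to0$, we have $\varphi(t_1)\to\psi_0(t_1)+t_1^2=1+t_1^2$. Since $\alpha<1+\omega$, we can fix $\eta$ and then $\zeta\in(0,1)$ so that
$$(1-\zeta)\big(\varphi(t_1)+\omega t_1^2\big)-\alpha t_1^2>1.\tag{12}$$
In particular, $\varphi(t_1)>1$. It follows that $0\le\psi\le\varphi\le5$, and both derivatives lie in $[0,2]$.

**Step 2: An amplifying transition.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $R,\Lambda\ge1$, write $\chi_R(y)=\chi(\|y\|^2/R^2)$.

Given $y\in\mathbb R^d$, generate a *token* as follows. Draw $z\sim\mathcal N(y,\eta^2I)$ and an independent $\tau$. Output $(z,\tau)$ with probability $\chi_R(y)\chi(\langle z,y\rangle/\Lambda)$, and output $\bot$ otherwise.

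For a unit vector $u$, call a token *$u$-active* if it is a pair with $\langle u,z\rangle>\tau$. The probability of this event is
$$p_u(y)=\chi_R(y)\big(\psi(\langle u,y\rangle)-E_u(y)\big),$$
where
$$E_u(y)=\mathbb E_{z\sim\mathcal N(0,\eta^2I)}\Big[\psi_0(\langle u,z\rangle)\big(1-\chi(\langle z,y\rangle/\Lambda)\big)e^{(\langle z,y\rangle-\|y\|^2/2)/\eta^2}\Big].$$

For $\|y\|\le2R$, derivatives of the integrand of order at most two in a unit direction $v$ are bounded by
$$O_{R,\eta}(1)\,(1+\langle z,v\rangle^2)\,e^{\langle z,y\rangle/\eta^2}\,\mathbf 1\{\langle z,y\rangle\ge\Lambda\}.$$
The two inner products are centered Gaussians whose variances are bounded independently of $d$. By Hölder's inequality, $E_u$, its gradient and its Hessian tend to zero on this ball as $\Lambda\to\infty$, uniformly in $d$ and $u$.

Define a bump
$$j_u(y)=\chi_R(y)\,(\varphi-\psi)(\langle u,y\rangle)\in[0,5].$$
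Also define $g(y)=\omega\int_0^{\|y\|}2[\min\{r,4R-r\}]_+\,dr$. The function $g$ is $1$-smooth, equals $\omega\|y\|^2$ for $\|y\|\le2R$, and satisfies $0\le g(y)\le\min\{\omega\|y\|^2,4R^2\}$.

Outside the ball of radius $2R$, both $g+p_u$ and $g+p_u+j_u$ equal $g$. Inside it, their Hessians are almost everywhere
$$2\omega I+\chi_R(y)\,\phi''(\langle u,y\rangle)\,uu^\top+O(1/R)+o_\Lambda(1),$$
with $\phi=\psi$ and $\phi=\varphi$ respectively. The errors are in operator norm and uniform in $d$. By (11), the sum of the first two terms has norm at most one.

Choose $R$ and then $\Lambda$ large. Then $(1-\zeta)(g+p_u)$ and $(1-\zeta)(g+p_u+j_u)$ are $1$-smooth. Evaluating at $y=t_1u$ and using (12), we also obtain a constant $\gamma\in(0,1)$ with
$$A:=\sup_y\{(1-\zeta)(g+p_u+j_u)(y)-\alpha\|y\|^2\}\ge1+\gamma.$$
Since $g(y)\le\alpha\|y\|^2$, for every $t\in[0,1]$ we have
$$A(t):=\sup_y\{(1-\zeta)(g+tp_u)(y)-\alpha\|y\|^2\}\in[0,t].\tag{13}$$
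By rotation invariance, these quantities do not depend on $u$.

**Step 3: The MDPs.** Choose $k$ with $\gamma(1+\gamma)^{k-1}\ge2$. Call step $h$ a *reset* if $k$ divides $h$. Starting from a constant $W_1>0$, define $W_2,\dots,W_H$ by
$$W_h=\begin{cases}(A-A(1))\,W_{h+1},&h\text{ a reset},\\ A\,W_{h+1},&\text{otherwise}.\end{cases}$$
Then $W_{h+1}\le W_h/\gamma$ and $W_{h+k}\le W_h/2$. Consequently,
$$W_h\le W_1\gamma^{-k}2^{-\lfloor(h-1)/k\rfloor}.\tag{14}$$
Choose $W_1$ so small that $10W_h\le\zeta$ for all $h$ and $4R^2\sum_hW_h\le1/2$.

Let $U=\{\pm d^{-1/2}\}^d$. The states are finite lists of tokens, a dead state $\dagger$, and marked states $\star_v$ for $v\in U$. A list is $u$-active if all its tokens are. The initial state is the empty list.

For $u\in U$, define $M_u$ as follows. At a list $s$ and a step $h<H$, write $W=W_{h+1}$ and $y=a/\sqrt W$.

- The reward is $(1-\zeta)Wg(y)$.
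- With probability $1-\zeta$, generate a token from $y$. Append it to $s$, or start a new list with it if $h$ is a reset.
- If $s$ is $u$-active, move to $\star_u$ with probability $2(1-\zeta)Wj_u(y)\le\zeta$.
- With the remaining probability, move to $\dagger$.

The state $\star_u$ stays in place. The other marked states and $\dagger$ move to $\dagger$. None of these states pays a reward before step $H$.

At step $H$, the state $\star_u$ pays $1/2$, and a $u$-active list pays $1/2$ with probability $2W_H$. All other final rewards are zero. The total reward is at most one.

**Step 4: Completeness and smoothness.** Let $\mathcal T_h^u$ be the backup in $M_u$. Starting from $\mathcal F_{H+1}=\{0\}$, set
$$\mathcal F_h=\{\mathcal T_h^uf:u\in U,\ f\in\mathcal F_{h+1}\}.$$
This class satisfies (A2) in every $M_u$, and $\log|\mathcal F|\le dH^2$. Its members lie in $[0,1]$, because the bound on total reward also holds when $u$ varies with the step.

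We claim that every member of $\mathcal F_h$ is $1$-smooth. We also claim that, for some $u$, its value function has the form
$$V(s)=m+w\,\mathbf 1\{s\text{ is }u\text{-active}\}$$
on lists, vanishes at $\dagger$ and at $\star_v$ for $v\ne u$, and has one of two types:

- *Full:* $w=W_h$ and $V(\star_u)=1/2$.
- *Faded:* $0\le w\le W_h$ and $V(\star_u)=0$.

At step $H$, every member is constant in the action and full. Suppose the claim holds at step $h+1$, and apply $\mathcal T_h^v$ to a member with parameters $u$, $m$ and $w$. On lists, the resulting critic is
$$(1-\zeta)m+(1-\zeta)W\Big[g+\frac wW\,I(s)\,p_u+I'(s)\,j_u\Big]\!\left(\frac a{\sqrt W}\right).$$
Here $I(s)=1$ at a reset, and otherwise $I(s)$ indicates that $s$ is $u$-active. The indicator $I'(s)$ equals one exactly when $v=u$, the old function is full, and $s$ is $u$-active.

The bracket is therefore either $g+p_u+j_u$ or $g+tp_u$ with $t\in[0,1]$. The latter is a convex combination of $g$ and $g+p_u$. The rescaling by $W$ preserves smoothness, so Step 2 shows that the critic is $1$-smooth. At all other states it is constant in the action.

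To compute its value function, note that $\alpha\|a\|^2=W\alpha\|y\|^2$.

- Suppose $v=u$ and the old function is full. Active lists have value $(1-\zeta)m+WA$. Inactive lists have value $(1-\zeta)m+WA(1)$ at a reset, and $(1-\zeta)m$ otherwise. The difference is $W_h$, and $\star_u$ keeps its value. The new function is full.
- In every other case, all marked states have value zero. By (13), the difference between active and inactive lists is zero at a reset and lies in $[0,w]$ otherwise. In the latter case $w\le W\le W_h$. The new function is faded.

This proves the claim and (A1). The optimal value function of $M_u$ is full at every step, with $m\ge0$. The empty list is $u$-active, so $J^\star_\alpha\ge W_1$.

**Step 5: Coverability.** Let $\nu$ be the equal mixture of $\delta_\bot$ and $\mathcal N(0,\eta^2I)\otimes\operatorname{Law}(\tau)$. The cutoff in $\langle z,y\rangle$ ensures that each token, conditionally on the past, has law at most $C_0\nu$, where $C_0=2e^{2\Lambda/\eta^2}$.

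A reachable list at step $h$ has a deterministic length $l\le k$. Under every policy, the law of $s_h$ is therefore at most
$$C_0^k\nu^{\otimes l}+\delta_\dagger+\delta_{\star_u}.$$
Thus (A3) holds with $C=C_0^k+2$.

**Step 6: Indistinguishability.** Let $M_0$ be the MDP in which all transitions to marked states are redirected to $\dagger$ and all final rewards are zero. It does not depend on $u$. Run the learner for $T$ episodes, and then run $\hat\pi$ for one more.

Couple the runs in $M_0$ and $M_u$. They agree until an action has $j_u(y)>0$ or a final Bernoulli reward occurs. The first event requires $\|y\|\le2R$ and $\langle u,y\rangle>\eta$.

Choose $u$ uniformly from $U$, independently of the run in $M_0$. By Hoeffding's inequality, each action of that run meets these conditions with probability at most $e^{-d\eta^2/(8R^2)}$. Hence, for some $u$, the probability of a positive final reward in the last episode is at most
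$$(T+1)\big(He^{-d\eta^2/(8R^2)}+2W_H\big).$$

Every reward before step $H$ is at most $\omega\|a\|^2\le\kappa\|a\|^2$, so it is cancelled by the learner's penalty. Thus $J_\kappa(\hat\pi)\le\Pr^{\hat\pi}(r_H>0)$. The theorem follows from (14) and $H\le d$, after adjusting $c$ and $C$. ∎

### A.4 Proofs of Theorem 5.2 and Corollary 5.3

**Part (a).** Put $M=T+1$, and treat the output as one further action. Until the first nonzero reward, the learner behaves as it does when given only zeros. Therefore
$$\mathbb Ef(\hat a)\le\Pr(\text{some reward is nonzero})\le M\,\mathbb E_{\tilde\pi}f.$$
Attainability gives, for every $\nu$ and every $L$-smooth $f:\mathbb R^d\to[0,1]$,
$$\mathbb E_\nu f-\mathcal R(\nu)\le M\,\mathbb E_{\tilde\pi}f.\tag{15}$$

Given $q$, let $w(b)=\sup_a\{q(a)-\frac L4\|a-b\|^2\}$. Choose $t$ from Lemma A.1 with $b\sim\tilde\pi$, and put $g=[w-t]_+$. Form the Lasry–Lions envelopes
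$$g_1(y)=\inf_b\Big\{g(b)+\frac L4\|y-b\|^2\Big\},\qquad f(a)=\sup_y\Big\{g_1(y)-\frac L2\|a-y\|^2\Big\}.$$
The definition of $w$ gives $g_1\ge q-t$. Taking $y=a$ gives $f\ge g_1\ge0$. Taking $b=a$ inside the infimum gives $f\le g\le1$.

The function $f+\frac L2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. The function $g_2=g_1-\frac L4\|\cdot\|^2$ is concave, and
$$f(a)-\frac L2\|a\|^2=\sup_y\Big\{g_2(y)-\frac L4\|y-2a\|^2\Big\}.$$
The expression in braces is jointly concave in $(a,y)$, so its supremum over $y$ is concave in $a$. These two properties together imply that $f$ is $L$-smooth.

Applying (15) and Lemma A.1,
$$\mathbb E_\nu q-\mathcal R(\nu)\le t+M\mathbb E_{\tilde\pi}g\le\mathbb E\max_iw(b_i)+e^{-N/M}.$$
Finally, $\max_iw(b_i)=\sup_a\{q(a)-\frac L4\operatorname{dist}(a,\mathcal B)^2\}$.

**Part (b).** Take $L=1$ and draw $\mathcal B$. For each $i$, play $n$ independent actions $b_i+G$ with $G\sim\mathcal N(0,\sigma^2I/d)$ and $\sigma\le1$. Let $\hat f_i$ and $\hat g_i$ be the averages of $r$ and $(d/\sigma^2)rG$.

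As in Appendix A.2, their biases for $f(b_i)$ and $\nabla f(b_i)$ are at most $\sigma$ each. The individual terms have second moments at most $1$ and $d^2/\sigma^2$. Hence
$$\mathcal E=\max_i\big(|\hat f_i-f(b_i)|+\|\hat g_i-\nabla f(b_i)\|\big)\quad\text{satisfies}\quad\mathbb E\mathcal E\le2\sigma+\frac{2d\sqrt N}{\sigma\sqrt n}.$$

Output the action that maximizes
$$\hat f_i+\langle\hat g_i,a-b_i\rangle-\tfrac12\|a-b_i\|^2$$
over $i$ and $\|a-b_i\|\le1$. On this domain, the expression lies between $f(a)-\|a-b_i\|^2-\mathcal E$ and $f(a)+\mathcal E$. Since $f\in[0,1]$, the restriction on $a$ does not change the benchmark. The loss is at most $2\mathcal E$. Taking $\sigma=\varepsilon/8$ and $n=O(Nd^2/\varepsilon^4)$ proves (b).

**Part (c).** Let $Q^\star$ be the optimal critic for weight $L$, with references drawn from the proposals. Apply (a) to $q=Q_h^\star(s,\cdot)/4$ and multiply by four:
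$$\mathbb E_{\pi_h}Q_h^\star(s,\cdot)-4\mathcal R_{h,s}(\pi_h(\cdot\mid s))\le\mathbb E_{\mathcal B}V_h^\star(s,\mathcal B)+4e^{-N/(T+1)}.$$
Summing along $\pi$ with (3) proves (c). ∎

**Proof of Corollary 5.3.** Apply (a) to the indicator of a single action $a$, with $\nu=\delta_a$. This gives
$$\mathcal R(\delta_a)\ge\mathbb E\min\Big\{1,\frac L4\operatorname{dist}(a,\mathcal B)^2\Big\}-e^{-N/(T+1)}.$$
For a ball centered at $a_0$, take $a=a_0+ru$ with $u$ uniform on $\{\pm d^{-1/2}\}^d$. For any fixed $b$, the event $\|a-b\|^2<r^2/2$ implies $\langle u,b-a_0\rangle>\|b-a_0\|/\sqrt2$. By Hoeffding's inequality, this has probability at most $e^{-d/4}$. A union bound over the $N$ references, followed by averaging over $u$, proves the claim. ∎
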